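# The Complexity of Bayesian Inference on Privatized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Under differential privacy (DP), the density of a privacy mechanism can be published along with its output. General-purpose posterior samplers use only this density and a simulator of the model. We determine how efficient such samplers can be. For $n$ independent records and an arbitrary $\epsilon$-DP mechanism, the optimal number of density evaluations is $\cosh^n(\epsilon/4)$, up to a factor of order $n^2$ and the usual cost of searching the parameter space. We give (i) a particle sampler that attains this bound for every mechanism and every output, whatever its dimension, (ii) a matching lower bound for all algorithms, which holds for honestly generated outputs and a one-bit parameter, (iii) the exact exponent under $(\epsilon,\delta)$-DP, which is about four times larger for small $\epsilon$, and (iv) a cryptographic lower bound for mechanisms whose code is public. The upper bound rests on a new transport inequality for product measures, proved by tempering the privacy budget within each record.

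## 1. Introduction

A curator holds records $x=(x_1,\ldots,x_n)$, drawn independently from $f(\cdot\mid\theta)$, and publishes a differentially private output $s\sim m(\cdot\mid x)$. An analyst with prior $\pi_0$ wants the private posterior $\pi(\theta\mid s)$. Its likelihood is an integral of $m(s\mid x)$ over all databases (Williams and McSherry, 2010), and it rarely has a closed form.

Three samplers are designed to need little beyond the ability to evaluate $m$. (i) Gong (2022) simulates whole databases and accepts each with probability proportional to $m(s\mid x)$. (ii) Ju et al. (2022) run a Markov chain that replaces one record at a time. (iii) Chen, Sanghi and Awan (2025) place Gong's rejection step inside a particle filter, DP-PF, which raises the privacy budget gradually from $0$ to $\epsilon$.

Chen et al. observe that their filter slows down as $n$, $\epsilon$ and the dimension of $s$ grow, and they suggest reusing simulated data. This raises a basic question. How much of the cost can a better algorithm remove, and how much is intrinsic to the problem?

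**Our Contributions.** We show that the intrinsic cost is $\cosh^n(\epsilon/4)$, which is about $e^{n\epsilon^2/32}$ for small $\epsilon$.

- We give a sampler with independent particles that estimates the marginal likelihood without bias and attains this cost for every $\epsilon$-DP mechanism (Theorem 2 and Corollary 3).
- We prove that no general-purpose algorithm improves on it by more than a factor of order $n^2$, even for comparing two fully specified models (Theorems 5 and 6). For bounded $\epsilon$, polynomial cost is therefore possible exactly when $n\epsilon^2=O(\log n)$.
- Under $(\epsilon,\delta)$-DP with small $\delta$, we show that the optimal cost rises to $e^{nI(\epsilon)+o(n)}$, where $I(\epsilon)\approx\epsilon^2/8$, and that plain importance sampling attains it (Theorem 7).
- We show that the order $n\epsilon^2$ of the exponent persists when the analyst has the mechanism's code, provided exponentially hard one-way permutations exist (Theorem 8).

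For scale, take $n=1000$ and $\epsilon=0.5$, as in the census analysis of Chen et al. The general guarantee for rejection is $e^{n\epsilon}\approx10^{217}$, and the importance sampling factor is $e^{nI(\epsilon)}\approx3\times10^{13}$. The optimal exponential factor is $\cosh^n(\epsilon/4)\approx2400$.

**Organization.** Section 2 defines the computational model. Section 3 presents the sampler and its guarantees, and Section 4 gives the lower bounds. Section 5 discusses limitations. All proofs are in Appendix A.

**Related Work.** Many methods for the private posterior exploit structure or use approximations. Examples rely on exponential families (Bernstein and Sheldon, 2018), pseudo-marginal chains (Alparslan and Yıldırım, 2022), neural density estimation (Xiong et al., 2023), or large-sample limits for sums (Awan et al., 2026).

For an arbitrary mechanism, the best bound we can extract from the literature is $e^{nI(\epsilon)+o(n)}$ for typical outputs. It combines the analysis of importance sampling by Chatterjee and Diaconis (2018) with max-information arguments (Dwork et al., 2015; Rogers et al., 2016) and the constant $I(\epsilon)$ of Dong et al. (2020). We know of no earlier lower bound for this problem. Steinke and Steinke (2025) study a different query problem, in which the curator privatizes a black-box statistic.

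Several of our ingredients are classical. The sampler combines the record updates of Ju et al. with umbrella sampling (Torrie and Valleau, 1977) and regeneration (Geyer and Thompson, 1995; Brockwell and Kadane, 2005). Its analysis is a path argument in the spirit of Diaconis and Stroock (1991). Coupling one coordinate at a time goes back to Marton (1986), and related arguments give isoperimetric exponents in Ahlswede and Zhang (1999). Clamped likelihood ratios appear in Huber (1965) and Canonne et al. (2019). Our hard instances use the square-wave randomizer of Li et al. (2020) and the fuzzy commitment of Juels and Wattenberg (1999).

## 2. Background

This section fixes the notation and states what an algorithm may do.

Records lie in a standard Borel space $\mathcal X$. With $P_\theta=f(\cdot\mid\theta)^{\otimes n}$, the model is
$$\theta\sim\pi_0,\qquad x\mid\theta\sim P_\theta,\qquad s\mid x\sim m(\cdot\mid x),$$
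where $m$ is a jointly measurable density. For the observed $s$, define
$$Z_\theta=\int m(s\mid x)\,P_\theta(dx),\qquad Z=\int Z_\theta\,\pi_0(d\theta),\qquad B=\frac{1}{Z^2}\int Z_\theta^2\,\pi_0(d\theta).$$
Thus $Z_\theta$ is the likelihood and $Z>0$ is the marginal likelihood. The factor $B\ge1$ is the variance inflation that importance sampling from the prior would suffer even if $Z_\theta$ were known exactly. We write $\pi(\varphi\mid s)$ for the posterior mean of $\varphi(\theta,x)$.

### 2.1 Differential Privacy

**Definition (Differential privacy: Dwork et al., 2006).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(x)\in S]\le e^\epsilon\Pr[\mathcal M(x')\in S]+\delta$ for all measurable $S$ and all $x,x'$ that differ in one record. It is $\epsilon$-DP if $\delta=0$.

For $\epsilon$-DP mechanisms, we take the supplied density to satisfy
$$m(s\mid x)\le e^\epsilon m(s\mid x')\tag{1}$$
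for every $s$ and every such pair $x,x'$.

### 2.2 General-Purpose Algorithms

**Definition (General-purpose algorithm).** The algorithm is given $n$, the privacy parameters, $s$ and $\sup_x m(s\mid x)$. It may sample from the prior and simulate records. It may also evaluate $m$ at any pair of arguments and run the mechanism on any database. Its *cost* is the number of these evaluations and runs.

This includes the access assumed by Chen et al. (2025). Our algorithms only evaluate $m(s\mid\cdot)$, and they perform $O(n)$ simulations and other operations per evaluation. Our query lower bounds hold even for algorithms with unlimited computation and full knowledge of the prior and data model.

We measure complexity on the simplest inferential task.

**Definition (Complexity).** Let $\theta$ be a fair bit that selects one of two record distributions $f_0,f_1$, and let $s$ be generated from the model. We define $Q_n(\epsilon,\delta)$ as the least positive integer $Q$ for which some general-purpose algorithm of cost at most $Q$ has the following property. For all $\mathcal X,f_0,f_1$ and all $(\epsilon,\delta)$-DP mechanisms, it estimates $\pi(\theta=1\mid s)$ within $1/10$ with probability at least $9/10$.

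**Example (Existing samplers).** Let $n$ be odd and let the records be fair signs. Apply randomized response to each record, and then multiply the whole output by a fair sign. This mechanism is $\epsilon$-DP, and its density with respect to the uniform distribution is
$$m(s\mid x)=\cosh\Big(\frac\epsilon2\sum_i s_ix_i\Big)\Big/\cosh^n(\epsilon/2).$$
Rejection accepts with probability $1/\sup_xm(s\mid x)\le2\{(1+e^{-\epsilon})/2\}^n$. So does the last iteration of DP-PF, under any schedule.

A chain that changes one record at a time can change the sign of $\sum_i s_ix_i$ only from the set where this sum is $\pm1$. That set has posterior mass at most $\cosh^{1-n}(\epsilon/2)$. For small $\epsilon$, the two bottlenecks have sizes of about $e^{n\epsilon/2}$ and $e^{n\epsilon^2/8}$.

## 3. Optimal Sampler for Differential Privacy

Throughout this section the mechanism is $\epsilon$-DP, the output $s$ is arbitrary and fixed, and $m(x)$ stands for $m(s\mid x)$.

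### 3.1 Algorithm

The sampler places a floor $c>0$ under the mechanism density and uses the weight
$$w(x)=\max\{1,\,m(x)/c\}.$$
Below the floor, a particle moves as if nothing had been released, and it soon stops. Above the floor, it moves as under the full budget $\epsilon$, and it survives longer.

> **Algorithm 1** (one particle)
>
> **Input:** floor $c$, samplers for $\pi_0$ and $f$, density $m$.
>
> 1. **[Initialization]** Draw $\theta\sim\pi_0$ and $x\sim P_\theta$.
> 2. **[Weighting]** Record $(\theta,x)$ with weight $\frac12\min\{m(x),c\}$. Perform Step 3 or Step 4, chosen by a fair coin.
> 3. **[Killing]** Stop with probability $1/w(x)$. Otherwise return to Step 2.
> 4. **[Propagation]** Form $x'$ by redrawing a uniformly chosen record from $f(\cdot\mid\theta)$. Set $x\leftarrow x'$ with probability $\min\{1,w(x')/w(x)\}$. Return to Step 2.
>
> **Output:** the recorded weighted states.

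Let $U(\varphi)$ be the weighted sum of $\varphi$ over the recorded states. From $N$ independent particles, which can run in parallel, we form
$$\hat Z=\frac1N\sum_{j=1}^NU_j(1),\qquad\hat\varphi=\frac{\sum_jU_j(\varphi)}{\sum_jU_j(1)}.$$

### 3.2 Transport Inequality

The variance of these estimates depends on how easily single-record changes carry the posterior distribution of the database back to the data model. The following inequality controls this, and it is our main technical result.

**Theorem 1 (Transport Inequality).** *Let $X$ have $n$ independent records, and let $X^{(i)}$ be $X$ with its $i$th record replaced by an independent copy. Let $L>0$ satisfy $\mathbb EL(X)=1$, and suppose that changing one record changes $L$ by a factor of at most $e^\epsilon$. Then every bounded measurable $g$ satisfies*
$$\big(\mathbb E[L(X)g(X)]-\mathbb Eg(X)\big)^2\le13e^{2\epsilon}\cosh^n(\epsilon/4)\sum_{i=1}^n\mathcal E_i(g),$$
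*where*
$$\mathcal E_i(g)=\mathbb E\Big[\max\big\{1,\min\{L(X),L(X^{(i)})\}\big\}\big(g(X)-g(X^{(i)})\big)^2\Big].$$

The proof follows a privacy schedule $\beta\epsilon$, with $\beta$ running from $1$ to $0$. At stage $\beta$, the conditional density of each record is clamped to a range of ratio $e^{\beta\epsilon}$. Measured against the tempered weight $L^\beta$, this stage costs $\cosh^{4\beta(1-\beta)n}(\epsilon/4)$, so the bottleneck lies at half the budget. The algorithm itself needs no schedule, because $\max\{1,L\}\ge L^\beta$ for all $\beta\in[0,1]$.

### 3.3 Monte Carlo Error and Marginal Likelihood

Set
$$K=54\,n\,e^{2\epsilon}\cosh^n(\epsilon/4).$$

**Theorem 2 (Error Bound).** *For every $c>0$ and every measurable $\varphi$ with $|\varphi|\le1$:*

1. *$\mathbb EU(\varphi)=Z\,\pi(\varphi\mid s)$. In particular, $\hat Z$ is unbiased.*
2. *A particle uses at most $2(1+Z/c)$ density evaluations on average.*
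3. *$\mathbb EU(\varphi)^2\le K(BZ^2+cZ)$.*

The best floor is of order $Z$, and pilot runs can find it.

**Corollary 3 (Total Cost).** *Let $\gamma\in(0,1)$, let $0\le\varphi\le1$, and suppose a bound $\bar B\ge B$ is known. There is a general-purpose algorithm of cost at most $C_\gamma(1+n\epsilon)K\bar B$ for which*
$$|\hat Z/Z-1|\le\gamma\quad\text{and}\quad|\hat\varphi-\pi(\varphi\mid s)|\le\gamma$$
*with probability at least $1-\gamma$. It also returns a draw whose law is within total variation distance $\gamma$ of $\pi(\theta,x\mid s)$. The constant $C_\gamma$ depends only on $\gamma$.*

Neither the record space nor the dimension of $s$ enters $K$. The factor $B$ is controlled by the size of the model alone.

**Proposition 4 (Parameter Cost).** *Suppose the parameter space has a measurable partition into $M$ sets, on each of which the laws $f(\cdot\mid\theta)$ have total variation diameter at most $1/\{n(e^\epsilon-1)\}$. If $s$ is generated from the model, then $\mathbb EB\le eM$ for every prior and every $\epsilon$-DP mechanism.*

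For example, consider a family that is Lipschitz in total variation over a bounded subset of $\mathbb R^p$. For bounded $\epsilon$, it has $\mathbb EB=O((1+n\epsilon)^p)$.

**Remark.** The particles are i.i.d. with finite variance, so the ordinary central limit theorem gives Monte Carlo confidence intervals. With $\theta$ held fixed, $\hat Z$ is a nonnegative unbiased estimate of $Z_\theta$. It can therefore be used in a pseudo-marginal chain (Andrieu and Roberts, 2009), or as a weight that replaces the rejection step of DP-PF.

## 4. Lower Bounds

We now show that the exponential factor in $K$ cannot be improved. We then vary the privacy notion and the analyst's access to the mechanism.

### 4.1 Pure Differential Privacy

**Theorem 5 (Lower Bound).** *Fix distinct atomless distributions $f_0,f_1$, a number $\eta\in(0,1/2)$, and $\bar\epsilon>0$. Let $\theta$ be a fair bit. There is a constant $C$ such that, for all $\epsilon\le\bar\epsilon$ and $n\ge C/\epsilon$, some finite family of $\epsilon$-DP mechanisms has the following properties.*

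1. *For every mechanism in the family, the posterior mode equals $\theta$ with probability at least $1-2\eta$.*
2. *For every general-purpose algorithm of cost at most $Q$, there is a mechanism in the family for which the algorithm guesses $\theta$ with probability at most $\frac12+CQ/\cosh^n(\epsilon/4)$.*

The output is generated honestly, and it nearly determines $\theta$. The obstacle is therefore purely computational. Together with Corollary 3, this gives our main result.

**Theorem 6 (Complexity under Pure DP).** *For every $\bar\epsilon>0$ there is a constant $C$ such that, for all $n\ge1$ and $0<\epsilon\le\bar\epsilon$,*
$$C^{-1}\cosh^n(\epsilon/4)\ \le\ Q_n(\epsilon,0)\ \le\ Cn^2\cosh^n(\epsilon/4).$$

### 4.2 Approximate Differential Privacy

Define
$$I(\epsilon)=\kappa-1-\log\kappa,\qquad\kappa=\frac{\epsilon}{1-e^{-\epsilon}}.$$

**Theorem 7 (Complexity under Approximate DP).** *Fix $\epsilon>0$. If $n\delta_n\to0$ and $\log(1/\delta_n)=o(n)$, then*
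$$\frac1n\log Q_n(\epsilon,\delta_n)\to I(\epsilon),$$
*and importance sampling attains this exponent. The ratio $I(\epsilon)/\log\cosh(\epsilon/4)$ is at least $2$, and it tends to $4$ as $\epsilon\to0$ and as $\epsilon\to\infty$.*

A very small $\delta$ can thus raise the cost to about its fourth power. Under (1), the density must decline gradually away from the databases that explain $s$, and Algorithm 1 follows this slope. A positive $\delta$ allows the slope to be removed.

### 4.3 Mechanisms with Public Code

The mechanisms of Theorem 5 can be examined only through queries. The next result removes this restriction, at the price of the sharp constant in the exponent.

**Theorem 8 (Public Mechanisms).** *Let $\sigma_k$ be permutations of $\{0,1\}^k$ and let $\chi_k$ be Boolean functions on $\{0,1\}^k$, all computable in polynomial time. Let $f_0=N(-1,1)$ and $f_1=N(1,1)$, and let $\theta$ be a fair bit. There is an absolute constant $C$ such that, whenever $\epsilon\le1$ and $n\epsilon^2\ge C$, there are $k\ge n\epsilon^2/C$ and an explicit $\epsilon$-DP mechanism with the following properties.*

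1. *It can be run, and its density evaluated, with $\mathrm{poly}(n)$ real operations.*
2. *The posterior mode equals $\theta$ with probability at least $0.98$.*
3. *Any algorithm that guesses $\theta$ with probability at least $0.8$ yields, with $O(n)$ extra operations, a predictor of $\chi_k(v)$ from $\sigma_k(v)$ that succeeds with probability at least $0.78$ for uniform $v$.*

Suppose that, for some $a>0$, an efficiently computable permutation family cannot be inverted on any constant fraction of inputs by circuits of size $2^{ak}$. The hard-core predicate of Goldreich and Levin (1989) then gives mechanisms for which approximating the posterior requires circuits of size $e^{\Omega(n\epsilon^2)}/\mathrm{poly}(n)$.

## 5. Discussion and Directions for Future Work

The privacy guarantee alone determines, up to a polynomial factor, the worst-case cost of integrating out the confidential database. Algorithm 1 attains this cost. An exponentially faster method must use more about the mechanism than its density values and its budget.

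Our lower bounds are worst cases over mechanisms, and structured releases such as low-dimensional noisy sums can be much easier. We have not optimized constants or tested the sampler numerically. The upper bound needs independent records, and it does not remove the parameter cost $B$.

Three questions remain open. The first is the exact polynomial factor in Theorem 6. The second is the optimal exponent under Gaussian or concentrated DP. The third is whether the sharp constant in the exponent also holds for efficient mechanisms with public code.

## Appendix A. Proofs and Technical Details

Write $\lambda=\log\cosh(\epsilon/4)$.

### A.1 The Transport Inequality

We start with a form of the Kantorovich inequality.

**Lemma 9.** *If $H$ takes values in $[1,e^\epsilon]$ and $\beta\in[0,1]$, then $(\mathbb EH)^\beta\le e^{4\beta(1-\beta)\lambda}\,\mathbb EH^\beta$.*

*Proof.* Write $\mathbb EH=1-p+pe^\epsilon$. By concavity, $\mathbb EH^\beta\ge1-p+pe^{\beta\epsilon}$. We may assume $p,\beta\in(0,1)$. With $v=\log\{p/(1-p)\}$ and $\psi(t)=\log(1+e^t)$,
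$$\log\frac{(\mathbb EH)^\beta}{\mathbb EH^\beta}\le(1-\beta)\psi(v)+\beta\psi(v+\epsilon)-\psi(v+\beta\epsilon)=\int\psi''(t)\,T(t)\,dt.$$
Here $T$ is the tent function on $[v,v+\epsilon]$ with peak $\beta(1-\beta)\epsilon$ at $v+\beta\epsilon$.

The function $\psi''$ is even and decreasing in $|t|$. Centering each superlevel interval of $T$ at $0$ can therefore only increase the integral. The centered tent is $4\beta(1-\beta)$ times the tent for $\beta=1/2$ and $v=-\epsilon/2$. For that tent the integral is $\frac12\psi(-\epsilon/2)+\frac12\psi(\epsilon/2)-\psi(0)=\lambda$. ∎

The next lemma flattens the density of one record by moving mass from its highest values to its lowest. As $\beta$ decreases from $1$ to $0$, the record jumps at most once, from $X$ to $X'$ at time $\tau$.

**Lemma 10 (One Record).** *Let $\ell$ be a probability density with respect to a probability measure $P$, with $\sup\ell\le e^\epsilon\inf\ell$. There are a random triple $(X,X',\tau)$ with $\tau\in[0,1)$ and positive densities $q_\beta$, $0\le\beta\le1$, such that the following holds. Put $Y^\beta=X'$ if $\tau>\beta$, and $Y^\beta=X$ otherwise.*

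*(a) $X$ has density $\ell$, $Y^\beta$ has density $q_\beta$, and $q_0\equiv1$.*

*(b) $q_\beta(Y^\beta)=q_\beta(X)\,e^{-\beta\epsilon\mathbf 1\{\tau>\beta\}}$ almost surely.*

*(c) $\mathbb E[q_\beta(X)\,\ell(X)^{-\beta}]\le e^{4\beta(1-\beta)\lambda}$.*

*(d) On $\{\tau>0\}$, the triple has a density $k_\beta(x,x')$ with respect to $P(dx)P(dx')\,d\beta$. For almost every $\beta$,*
$$e^{\beta\epsilon}\iint k_\beta(x,x')^2\,\ell(x)^{-\beta}\,P(dx)P(dx')\le\epsilon^2e^\epsilon/4.$$

*Proof.* If $\ell=1$ almost everywhere, take $\tau=0$, $X'=X$ and $q_\beta=1$. Otherwise let $\ell_-<1<\ell_+$ be the essential infimum and supremum of $\ell$, and put $\beta_0=\epsilon^{-1}\log(\ell_+/\ell_-)\le1$.

Pair $a\in[\ell_-,1]$ with $b\in[1,\ell_+]$ by the relation
$$\int(a-\ell)_+\,dP=\int(\ell-b)_+\,dP.\tag{2}$$
The two sides are continuous and strictly monotone, and they have the same range. Hence each $\beta\in[0,\beta_0]$ determines a unique pair $(a_\beta,b_\beta)$ with $b_\beta/a_\beta=e^{\beta\epsilon}$. For $\beta>\beta_0$, set $(a_\beta,b_\beta)=(\ell_-,\ell_+)$. Define
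$$q_\beta=\min\{b_\beta,\max\{a_\beta,\ell\}\}.$$
By (2) this is a density, and $q_0\equiv1$.

On $[0,\beta_0]$, the functions $\log b_\beta$ and $-\log a_\beta$ are strictly increasing and have sum $\beta\epsilon$. Both are therefore Lipschitz. Differentiating this sum and (2) gives, for almost every $\beta\in(0,\beta_0)$,
$$\frac{\dot b_\beta}{b_\beta}+\frac{|\dot a_\beta|}{a_\beta}=\epsilon,\qquad r_\beta:=\frac{\dot b_\beta}{P(\ell<a_\beta)}=\frac{|\dot a_\beta|}{P(\ell>b_\beta)}.\tag{3}$$
Set $k_\beta(x,x')=r_\beta\mathbf 1\{\ell(x)>b_\beta,\ \ell(x')<a_\beta\}$ for these $\beta$, and set $k_\beta=0$ for all other $\beta$. By (3), almost everywhere,
$$\int_\beta^1\!\!\int k_t(x,x')\,P(dx')\,dt=(\ell(x)-b_\beta)_+,\qquad\int_\beta^1\!\!\int k_t(x,x')\,P(dx)\,dt=(a_\beta-\ell(x'))_+.$$

Give the triple density $k$ on $\{\tau>0\}$. On $\{\tau=0\}$, let $X'=X$ have sub-density $\min\{\ell,1\}$. Then $X$ has density $\min\{\ell,1\}+(\ell-1)_+=\ell$. Also $Y^\beta$ has density $\ell-(\ell-b_\beta)_++(a_\beta-\ell)_+=q_\beta$. This proves (a).

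If $\tau>\beta$, then $\beta<\beta_0$, $\ell(X)>b_\beta$ and $\ell(X')<a_\beta$. So $q_\beta(X)=b_\beta$ and $q_\beta(X')=a_\beta$, which proves (b).

Part (c) is immediate for $\beta=0$. For $\beta>0$, apply Hölder's inequality and then Lemma 9 with $H=(q_\beta/a_\beta)^{1/\beta}\in[1,e^\epsilon]$:
$$\int q_\beta\,\ell^{1-\beta}\,dP\le\Big(\int q_\beta^{1/\beta}\,dP\Big)^\beta\le e^{4\beta(1-\beta)\lambda}\int q_\beta\,dP.$$

For (d), note that $r_\beta^2P(\ell>b_\beta)P(\ell<a_\beta)=\dot b_\beta|\dot a_\beta|$. The left side of (d) is therefore at most
$$\frac{b_\beta}{a_\beta}\,\dot b_\beta|\dot a_\beta|\,b_\beta^{-\beta}=\frac{\dot b_\beta}{b_\beta}\,\frac{|\dot a_\beta|}{a_\beta}\,b_\beta^{2-\beta}\le\frac{\epsilon^2}4e^\epsilon.$$
The last step uses (3) and $b_\beta\le e^{\beta\epsilon}$. ∎

**Proof of Theorem 1.** Let $P=P_1\otimes\cdots\otimes P_n$ be the product law in the theorem. Let $L_j(x_1,\ldots,x_j)$ be the integral of $L$ over the later records, and put $\ell_j=L_j/L_{j-1}$. Then $L=\prod_j\ell_j$. For fixed earlier records, $\ell_j$ is a $P_j$-density that satisfies the hypothesis of Lemma 10.

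*Step 1. A path of databases.* For $j=1,\ldots,n$ in order, draw a triple $(X_j,X_j',\tau_j)$ from Lemma 10, applied to $\ell_j(\cdot\mid X_1,\ldots,X_{j-1})$. The explicit construction in the lemma is measurable in these earlier records. Denote its functions by $q_{j,\beta}$ and $k_{j,\beta}$.

In the rest of this proof, $X=(X_1,\ldots,X_n)$ denotes the database just constructed. By (a), $X=Y^1$ has law $L\,dP$, and $Y^0$ has law $P$. By (d), the positive jump times are almost surely distinct. Hence
$$g(X)-g(Y^0)=\sum_{i:\tau_i>0}D_{i,\tau_i},\qquad D_{i,\beta}=g(Y^\beta_{-i},X_i)-g(Y^\beta_{-i},X_i'),$$
where $(Y_{-i}^\beta,y)$ is $Y^\beta$ with its $i$th record set to $y$.

Let $\mu_{i,\beta}$ be the finite measure given by the same sequential construction, except that step $i$ uses $k_{i,\beta}(x,x')P_i(dx)P_i(dx')$. Fubini's theorem gives
$$\Big|\int Lg\,dP-\int g\,dP\Big|\le\sum_{i=1}^n\int_0^1\!\!\int|D_{i,\beta}|\,d\mu_{i,\beta}\,d\beta.\tag{4}$$
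Fix $i$ and $\beta$, drop them from $D$ and $\mu$, and define
$$\Lambda=k_{i,\beta}(X_i,X_i')\prod_{j\ne i}q_{j,\beta}(Y_j^\beta),\qquad W=\min\{L(Y^\beta_{-i},X_i),\,L(Y^\beta_{-i},X_i')\}.$$

*Step 2. Change of measure.* We claim that every measurable $F\ge0$ satisfies
$$\int F(Y^\beta_{-i},X_i,X_i')\,\Lambda^{-1}\,d\mu\le\int F\,d(P_{-i}\otimes P_i\otimes P_i).$$
To see this, integrate out the steps in the order $n,n-1,\ldots,1$. At a step $j\ne i$, the factor $1/q_{j,\beta}$ cancels the conditional density of $Y_j^\beta$. This leaves an integral against $P_j$, which depends on the earlier steps only through the remaining arguments of $F$. At step $i$, the density $k_{i,\beta}$ cancels on its support, and we bound the indicator of that support by $1$.

Apply the claim to $F=D^2W^\beta$. Since $W^\beta\le\max\{1,W\}$,
$$\int D^2W^\beta\Lambda^{-1}\,d\mu\le\mathcal E_i(g).\tag{5}$$

*Step 3. Using privacy.* Both databases in $W$ differ from $X$ in at most $1+\sum_{j\ne i}\mathbf 1\{\tau_j>\beta\}$ records. Therefore
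$$W\ge e^{-\epsilon}\,\ell_i(X_i)\prod_{j\ne i}\ell_j(X_j)\,e^{-\epsilon\mathbf 1\{\tau_j>\beta\}}.$$
In $\Lambda W^{-\beta}$, the factors from the jumps cancel exactly by (b), and we obtain
$$\Lambda W^{-\beta}\le e^{\beta\epsilon}\,k_{i,\beta}(X_i,X_i')\,\ell_i(X_i)^{-\beta}\prod_{j\ne i}q_{j,\beta}(X_j)\,\ell_j(X_j)^{-\beta}.$$
Integrate backwards again, using (c) for $j\ne i$ and (d) for $j=i$. For almost every $\beta$, this gives
$$\int\Lambda W^{-\beta}\,d\mu\le\frac{\epsilon^2e^\epsilon}{4}\,e^{4\beta(1-\beta)n\lambda}.\tag{6}$$

*Step 4. Summation.* By the Cauchy–Schwarz inequality, (5) and (6),
$$\int|D|\,d\mu\le\tfrac12\epsilon e^{\epsilon/2}\,e^{2\beta(1-\beta)n\lambda}\,\mathcal E_i(g)^{1/2}.$$
Since $2\beta(1-\beta)=\frac12-2(\beta-\frac12)^2$, a Gaussian integral shows that
$$\int_0^1e^{2\beta(1-\beta)n\lambda}\,d\beta\le\frac{1.26\,e^{n\lambda/2}}{\sqrt{n\lambda}}.$$
Also $\sum_i\mathcal E_i^{1/2}\le(n\sum_i\mathcal E_i)^{1/2}$. The square of (4) is thus at most $0.4\,(\epsilon^2/\lambda)\,e^\epsilon e^{n\lambda}\sum_i\mathcal E_i(g)$.

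Finally, $\tanh t\ge t/(1+t)$ implies $\log\cosh t\ge t^2/\{2(1+t)\}$. Hence $\epsilon^2/\lambda\le32(1+\epsilon/4)\le32e^\epsilon$, and the theorem follows. ∎

### A.2 Properties of Algorithm 1

**Proof of Theorem 2.** Condition on $\theta$, and write $P=P_\theta$ and $d\rho=w\,dP$. The particle evolves by the sub-Markov kernel
$$T=\tfrac12(1-1/w)\,\mathrm{Id}+\tfrac12T_0,$$
where $T_0$ is the Metropolis kernel of Step 4. Thus $T$ is self-adjoint on $L^2(\rho)$. By (1), $w$ is bounded, so $G=\sum_{t\ge0}T^t$ converges on $L^2(\rho)$ and on bounded functions.

We have $(\mathrm{Id}-T)1=1/(2w)$, so $G(1/w)=2$. Summing a bounded function $h$ over the recorded databases $x^t$ therefore gives
$$\mathbb E\sum_th(x^t)=\langle1/w,\,Gh\rangle_\rho=2\int h\,d\rho.\tag{7}$$
The recorded weight equals $m/(2w)$. Taking $h=\varphi m/(2w)$ and averaging over $\theta$ proves part 1. The number of evaluations is at most the number of recorded states, so taking $h=1$ proves part 2.

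For part 3, it suffices to treat $\varphi=1$. Put $h=m/(2w)$, $g=Gh$ and $J=\int mg\,dP$. By the Markov property and (7),
$$\mathbb E[U(1)^2\mid\theta]\le2\,\mathbb E\sum_th(x^t)g(x^t)=2J.$$
With $X\sim P$, the Dirichlet form of $T$ gives
$$\frac J2=\langle g,(\mathrm{Id}-T)g\rangle_\rho=\frac12\int g^2\,dP+\frac{S}{4n},$$
where
$$S=\sum_i\mathbb E\big[\min\{w(X),w(X^{(i)})\}\,(g(X)-g(X^{(i)}))^2\big].$$

Let $L=m/Z_\theta$, $r=\max\{1,c/Z_\theta\}$ and $A=13e^{2\epsilon}e^{n\lambda}$. Then $\max\{1,L\}\le rw$. Theorem 1 and the Cauchy–Schwarz inequality yield
$$\frac{J^2}{Z_\theta^2}\le\Big\{\Big(\int g^2\,dP\Big)^{1/2}+(ArS)^{1/2}\Big\}^2\le(2+4nAr)\,\frac J2.$$
Hence $2J\le(2+4nAr)Z_\theta^2\le K(Z_\theta^2+cZ_\theta)$. Averaging over $\theta$ finishes the proof. ∎

**Proof of Corollary 3.** Let $N=\lceil800K\bar B/\gamma^3\rceil$. Pick any database $x_0$ and put $c_j=2^{-j}e^{n\epsilon}m(x_0)$. By (1), $Z\le c_0\le e^{2n\epsilon}Z$. For $j=0,1,\ldots$, compute $\hat Z_j$ from $N$ particles with floor $c_j$. Select the first $c_j$ for which $\hat Z_j\ge c_j/2$.

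Let $j_*$ be the first index with $c_{j_*}\le Z$. Then $j_*\le3n\epsilon+1$ and $c_{j_*}\ge Z/2$. For $j\le j_*$, Theorem 2 gives $\operatorname{Var}\hat Z_j\le3KBc_jZ/N$. By Chebyshev's inequality,
$$\Pr\big[|\hat Z_j-Z|>c_j/4\text{ for some }j\le j_*\big]\le\frac{48KB}{N}\sum_{j\le j_*}\frac Z{c_j}\le\frac{192KB}N\le\frac\gamma4.$$
Outside this event, the search stops by stage $j_*$ with a floor $c\in[Z/2,4Z]$.

Now run $N$ fresh particles with such a floor. Then $\mathbb E(\hat Z/Z-1)^2\le5KB/N$. With $\bar\varphi=\varphi-\pi(\varphi\mid s)$,
$$\hat\varphi-\pi(\varphi\mid s)=\frac1{NZ}\sum_jU_j(\bar\varphi)+\big(\hat\varphi-\pi(\varphi\mid s)\big)\big(1-\hat Z/Z\big).$$
Since $|\hat\varphi-\pi(\varphi\mid s)|\le1$, the mean squared error of $\hat\varphi$ is at most $20KB/N$. Both accuracy claims thus hold except with further probability $\gamma/4$.

For the draw, choose a recorded state with probability proportional to its weight. Applying the mean squared error bound to indicators shows that its law is within $\gamma/4$ of the posterior.

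Each particle in these stages costs at most $6$ on average. Abort the procedure, with arbitrary output, if its cost would exceed $1+24N(3n\epsilon+3)/\gamma$. By Markov's inequality, this adds at most $\gamma/4$ to the failure probability. ∎

**Proof of Proposition 4.** Suppose $f(\cdot\mid\theta)$ and $f(\cdot\mid\theta')$ are at total variation distance $t$. If $0<\sup g\le e^\epsilon\inf g$, then the ratio of the two means of $g$ is at most $1+t(e^\epsilon-1)$. Replacing one record distribution at a time gives $Z_\theta\le eZ_{\theta'}$ within each cell of the partition.

Hence $Z\ge\pi_0(A_\theta)Z_\theta/e$, where $A_\theta$ is the cell containing $\theta$. As functions of $s$, both $Z$ and $Z_\theta$ are probability densities. Therefore
$$\mathbb EB=\iint\frac{Z_\theta^2}{Z}\,ds\,\pi_0(d\theta)\le e\int\frac{\pi_0(d\theta)}{\pi_0(A_\theta)}\le eM.\qquad∎$$

### A.3 The Lower Bound under Pure DP

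We use Lyapunov's convexity theorem: for atomless finite measures $f_0,f_1$, the set of pairs $(f_0(A),f_1(A))$ is convex. It provides a set $A$ and a number $d>0$ with $f_1(A)=1-f_0(A)=(1+d)/2$. For every $M$, it also provides a map $u:\mathcal X\to\mathbb Z_M$ that is uniformly distributed under both $f_0$ and $f_1$.

**Proof of Theorem 5.** Let $p=1/(1+e^{\epsilon/2})$. After decreasing $\epsilon$ so slightly that $\epsilon$ and $e^{n\lambda}$ change by at most a factor of $2$, we may assume that $p$ is rational. Choose $M$ so that $pM$ is an integer.

*Step 1. A private guess of $\theta$.* Put $\epsilon_1=\min\{\epsilon,d\}$ and $n_0=\lceil5\log(1/\eta)/(\epsilon_1d)\rceil$. Let $T=\sum_{i\le n_0}(\mathbf 1\{x_i\in A\}-\frac12)$, and define a law $\nu$ for a bit $b$ by
$$\nu(1\mid x)=1/(1+e^{-\epsilon_1T/2}).$$
One record changes $\nu(b\mid x)$ by a factor of at most $e^{\epsilon/2}$. By Hoeffding's lemma,
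$$\Pr[b\ne\theta]\le\exp\big(-\epsilon_1n_0d/4+\epsilon_1^2n_0/32\big)\le\eta.$$
The quantities $n_0\epsilon$ and $n_0\lambda$ are bounded in terms of $\eta,d,\bar\epsilon$. Put $n_1=n-n_0$, which is positive if $C$ is large enough.

*Step 2. A density that is flat on most databases.* Define $h$ on $\mathbb Z_M$ to be $e^{\epsilon/2}$ on $\{0,\ldots,pM-1\}$ and $e^{-\epsilon/2}$ elsewhere. Its average is $1$, and the average of $\sqrt h$ is $2\sqrt{p(1-p)}=e^{-\lambda}$.

For $y=(b,z)$ in the group $\Gamma=\mathbb Z_2\times\mathbb Z_M^{n_1}$, define two densities with respect to the uniform law:
$$F(y\mid x)=2\nu(b\mid x)\prod_{i>n_0}h(z_i-u(x_i)),\qquad\bar F(y\mid x)=\frac{\max\{\eta,F(y\mid x)\}}{N(x)}.$$
The normalizer satisfies $1\le N(x)\le1+\eta$. By translating $z$, we see that it depends only on the first $n_0$ records.

Changing one of those records changes the numerator and the normalizer by at most $e^{\epsilon/2}$ each. Changing any other record changes only the numerator, by at most $e^\epsilon$. Thus $\bar F$ is $\epsilon$-DP. It is within total variation distance $\eta$ of $F$, so its bit equals $\theta$ with probability at least $1-2\eta$.

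*Step 3. The family.* Let $R=\lceil e^{n\lambda}\rceil$. Each table $(r_1,\ldots,r_R)\in\Gamma^R$ defines a mechanism. It draws $Y\sim\bar F(\cdot\mid x)$ and a uniform label $J\in\{1,\ldots,R\}$, and releases $(J,V)$ with $V=Y+r_J$. Its density at $(j,v)$ is $\bar F(v-r_j\mid x)$.

Every such mechanism is $\epsilon$-DP, and its output determines $Y$. This proves part 1. By translation in $z$ and the symmetry $(b,T)\mapsto(1-b,-T)$, the supremum of the density over $x$ is the same for all outputs and all tables.

*Step 4. The query bound.* Choose the table uniformly at random. Then $J$, $V$ and the entries other than $r_J$ are jointly independent of $(\theta,Y)$. The $z$-component of $Y$ is uniform, because the $u(x_i)$ are independent and uniform.

Run the algorithm against a substitute oracle. It answers each density query with label $J$ by $\eta/N(x)$. It returns a fixed value when a run of the mechanism selects the label $J$. It is truthful in all other cases. This execution is independent of $(\theta,Y)$, so its guess is correct with probability $1/2$.

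The true and substitute executions agree until one of two events occurs. The first is that a run selects $J$, which has probability $1/R$ per run. The second is that a query $((J,v),x)$ has $F(v-V+Y\mid x)>\eta$. In the substitute execution each query is independent of $Y$. Markov's inequality for $\prod_i\sqrt h$ then bounds this probability by $\sqrt{2/\eta}\,e^{-n_1\lambda}$ per query.

The success probability, averaged over tables, is therefore at most
$$\tfrac12+Q\big(\sqrt{2/\eta}\,e^{n_0\lambda}+1\big)e^{-n\lambda}.$$
Some table does no better than the average, which proves part 2. ∎

**Proof of Theorem 6.** For a fair bit we have $B\le2$, so Corollary 3 gives the upper bound.

For the lower bound, apply Theorem 5 to two normal distributions with $\eta=0.01$. The smaller of the two posterior probabilities has mean at most $0.02$, so it reaches $0.4$ with probability at most $0.05$. Rounding an estimate that meets the definition of $Q_n$ therefore guesses $\theta$ with probability at least $0.9-0.05-0.02=0.83$. Theorem 5 now gives the bound for $n\ge C/\epsilon$. For smaller $n$, the quantity $e^{n\lambda}$ is bounded and $Q_n\ge1$. ∎

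### A.4 Approximate DP

Suppose a density $q$ takes values in $[a,ae^\epsilon]$. Bounding $t\log t$ by its chord on this interval gives
$$\int q\log q\,dP\le\log a+(1-a)\kappa\le I(\epsilon).\tag{8}$$
Equality holds when $a=1/\kappa$ and $q$ takes only the two extreme values.

**Proof of Theorem 7.** *Lower bound.* Fix $\gamma>0$. In the construction of Section A.3, take $\eta=0.01$. Replace $h$ by a two-valued density on a suitable $\mathbb Z_M$ with ratio $e^\epsilon$, such that the average $I_h$ of $h\log h$ exceeds $I(\epsilon)-\gamma$. Replace $\bar F$ by $F$ conditioned on the event
$$\prod_{i>n_0}h(z_i-u(x_i))>e^{n_1(I_h-\gamma)}.$$

Under $F$, the probability that this event fails does not depend on $x$. By Hoeffding's inequality it is at most $\zeta=e^{-2n_1\gamma^2/\epsilon^2}$. Since $F$ is $\epsilon$-DP, the new mechanism is $(\epsilon,(1+e^\epsilon)\zeta)$-DP. It is therefore $(\epsilon,\delta_n)$-DP for large $n$.

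Repeat Steps 3 and 4, with the substitute oracle now answering $0$. By Markov's inequality, a query with label $J$ has a nonzero true answer with probability at most $e^{-n_1(I_h-\gamma)}$. Taking $R\ge e^{nI(\epsilon)}$ and rounding as in Theorem 6 gives
$$\liminf_n n^{-1}\log Q_n(\epsilon,\delta_n)\ge I(\epsilon)-2\gamma.$$

*Upper bound.* This is a version of the max-information argument of Rogers et al. (2016) that retains the sharp constant. Fix $\gamma\in(0,1/10)$, condition on $\theta$, and put $P=f(\cdot\mid\theta)$.

Let $\ell_i$ be the conditional $P$-density of $x_i$ given $(s,x_1,\ldots,x_{i-1})$. Then $m(s\mid x)/Z_\theta=\prod_i\ell_i(x_i)$. Averaging over the later records preserves privacy, so
$$\Delta_i=\iint\big(\ell_i(y)-e^\epsilon\ell_i(y')\big)_+\,P(dy)P(dy')\quad\text{satisfies}\quad\mathbb E\Delta_i\le\delta_n.$$
With probability tending to one, all $\Delta_i$ are at most $\gamma^3$.

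If $\Delta_i>\gamma^3$, put $q_i=1$. Otherwise, let $a$ be a $\gamma$-quantile of $\ell_i$ under $P$, and let $q_i$ be $\ell_i$ clamped to $[a,ae^\epsilon]$. Then
$$\int(\ell_i-ae^\epsilon)_+\,dP\le\Delta_i/\gamma.$$
This forces $a>0$, and Markov's inequality gives $a\le2$. It follows that $\|q_i-\ell_i\|_1\le3\gamma$. Normalizing $q_i$ and using (8), we obtain
$$\int\ell_i\log q_i\,dP\le I(\epsilon)+(3+6\epsilon)\gamma.$$

When $\Delta_i\le\gamma^3$, the conditional probability that $\ell_i(x_i)>e^\gamma q_i(x_i)$ is at most $\Delta_i/\{\gamma(1-e^{-\gamma})\}$. With probability tending to one, this occurs for no $i$. Each $\log q_i(x_i)$ has conditional range at most $\epsilon$. Azuma's inequality therefore shows that, uniformly over models and mechanisms,
$$\Pr[m(s\mid x)/Z_\theta>t]\to0,\qquad t=\exp\{nI(\epsilon)+n(5+6\epsilon)\gamma\}.$$

Now draw $N=\lceil nt\rceil$ pairs $(\theta,x)$ from the prior and data model, and weight them by $m(s\mid x)$. Put $W=m/Z$, which is at most $2m/Z_\theta$. For $0\le\varphi\le1$, truncation at $2t$ shows that the sample mean of $\varphi W$ has mean absolute error at most
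$$\sqrt{2t/N}+2\,\pi(W>2t\mid s).$$
The expectation of this bound over $s$ tends to zero. Taking $\varphi=1$ and $\varphi=\mathbf 1\{\theta=1\}$ shows that the self-normalized estimate succeeds for large $n$. Letting $\gamma\downarrow0$ in both bounds proves the limit.

*The ratio.* Applying (8) to the function $h$ of Section A.3 gives $I(\epsilon)\ge(\epsilon/2)\tanh(\epsilon/4)\ge2\lambda$. As $\epsilon\to0$, we have $I\sim\epsilon^2/8$ and $\lambda\sim\epsilon^2/32$. As $\epsilon\to\infty$, we have $I\sim\epsilon$ and $\lambda\sim\epsilon/4$. ∎

### A.5 Public Mechanisms

We use the following fact about concatenated codes (Forney, 1966). For all large $J$, there are binary codes $E:\{0,1\}^k\to\{0,1\}^J$, with $k/J$ bounded below, that can be encoded and decoded from $J/10$ errors in polynomial time. We identify bits with signs.

**Proof of Theorem 8.** Define $n_0$ and $\nu$ as in Section A.3, with $A=(0,\infty)$ and $\eta=0.01$. Under both models, comparing $|x_i|$ with its median gives a fair sign $u_i$.

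Divide the remaining records into $J$ blocks of size $\lceil C_1/\epsilon^2\rceil$, discarding any remainder. Let $t_j$ be $\epsilon/4$ times the sum of the signs in block $j$, clamped to $[-20,20]$. Choose the absolute constant $C_1$ so that $\Pr[|t_j|=20]\ge0.99$. Then $J$ is of order $n\epsilon^2$.

The mechanism draws $(b,z)\in\{0,1\}\times\{\pm1\}^J$ with probability proportional to
$$\max\Big\{e^{18J},\ \nu(b\mid x)\exp\Big(\sum_jz_jt_j\Big)\Big\}.\tag{9}$$
It then draws $v\in\{0,1\}^k$ uniformly and releases
$$s=(s_1,s_2,s_3)=\big(z\oplus E(v),\ \sigma_k(v),\ b\oplus\chi_k(v)\big).$$
One record changes (9) by a factor of at most $e^{\epsilon/2}$, so the mechanism is $\epsilon$-DP. The map $(v,b,z)\mapsto s$ is a bijection.

*Part 1.* The partial sums of $\sum_jz_jt_j$ take $O(n^2)$ values. Hence (9) can be normalized and sampled by dynamic programming.

To evaluate the density at $(s,x)$, let $\hat z$ be the vector of signs of the $t_j$, breaking ties arbitrarily. Decode $s_1\oplus\hat z$ to obtain $\hat v$. If $\sigma_k(\hat v)=s_2$, then $\hat v=v$, and we recover $(b,z)$. Otherwise $\hat z$ and $z$ differ in more than $J/10$ places. In that case $\sum_jz_jt_j\le18J$, so (9) equals $e^{18J}$.

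*Part 2.* As $J\to\infty$, we have $\sum_j|t_j|\ge19J$ with probability tending to one. On this event, the second term of (9) has total mass at least $e^{19J}$, while the floor adds at most $2^{J+1}e^{18J}$. The law of $b$ is then within $2(2/e)^J$ of $\nu$. For large $C$, it follows that $\Pr[b\ne\theta]\le0.02$. Since $s$ determines $b$, part 2 holds.

*Part 3.* Flipping $z_j$ together with all signs in block $j$ preserves their joint law. Thus $z$ is uniform and independent of $(\theta,b)$. The bit $b$ is uniform by symmetry.

Given $s_2=\sigma_k(v)$, draw $s_1$ and $s_3$ uniformly. The pair $(s,\,s_3\oplus\chi_k(v))$ then has the law of $(s,b)$ in the model. A guess of $\theta$ that is correct with probability $0.8$ equals $b$ with probability at least $0.78$. Adding $s_3$ to this guess predicts $\chi_k(v)$ with the same probability. ∎
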